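\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Ex{\mathbb{E}}
\def\LL{\mathcal{L}}
\def\NN{\mathcal{N}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Nested Rational Bounds for Gaussian Tail Probabilities\\ with Optimal Exponential Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every sequence of nodes in $[0,\infty]$ generates a continued fraction for Mills' ratio. We show that its convergents are alternately lower and upper bounds on $[0,\infty)$, and that their absolute errors decrease pointwise at every step. For suitable nodes, the $k$-th convergent has relative error at most $(3-2\sqrt2)^k/5$ for all $k$. If instead each node is placed where the current relative error is largest, the maximal relative error is $\rho^{k+o(k)}$ with $1/\rho\approx42.51$. No rational functions of the same degrees have a better exponential rate.
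\end{abstract}

\section{Introduction}

Let $\phi$ and $\Phi$ be the density and the distribution function of the standard Gaussian law. For $x>0$, Mills' ratio $R(x):=\Phi(-x)/\phi(x)$ has Laplace's expansion
\[
	\frac{1}{R(x)} \ = \ x+\cfrac{1}{x+\cfrac{2}{x+\cfrac{3}{x+\cdots}}} .
\]
Its convergents enclose $1/R$, but they are useless near zero. A classical remedy is to modify the last denominator; see Shenton (1954). The simplest result of this kind which is exact at zero is Pollak's (1956) inequality
\begin{equation}
\label{Pollak}
	1/R(x) \ \ge \ \bigl(x+\sqrt{8/\pi+x^2}\bigr)/2 \quad\text{for} \ x\ge0 .
\end{equation}
D\"umbgen (2010, Theorem~1 of the 2026 revision) replaces the denominator below the numerator $k$ with
\[
	\sqrt{c_k^*+(k+1-c_k^*)^2x^2}+(c_k^*-k)x ,
	\quad\text{where}\quad c_0^*=2/\pi, \ \ c_k^*=k^2/c_{k-1}^* .
\]
He proves that the resulting approximations of $\Phi(-x)$ are alternately upper and lower bounds, that both subsequences are monotone, and that the relative error is at most
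\begin{equation}
\label{Duembgen}
	\frac{1}{8(k+3/2)^{3/2}\sqrt{k+3/2+x^2}} \quad\text{for} \ x\ge0 .
\end{equation}
This guarantees the uniform rate $k^{-2}$.

Further bounds of low degree are due to Gasull and Utzet (2014), and Segura (2021) gives sharp bounds for the ratios of parabolic cylinder functions which form the tails of Laplace's fraction. Avram (2013) fits an additional derivative at zero and asks whether such two-point Pad\'e conditions still produce bounds. Exponential convergence is known for quadrature formulae. The modified trapezoidal rules of Al Azah and Chandler-Wilde (2021) have relative error $O(\sqrt{k}\,e^{-\pi k})$ with $k+1$ terms, where $e^\pi\approx23.1$. They use different formulae for small and large $x$, and all their terms change with $k$.

Here we change the continued fraction itself. Laplace's fraction interpolates $R$ at infinity only, and we allow arbitrary nodes. Section~\ref{First} treats rational interpolation of $R$. Its key inequality comes from a log-concave matrix integral. In Section~\ref{Fractions} we show that every sequence of nodes in $[0,\infty]$ yields alternating bounds whose absolute errors decrease pointwise at every step. One choice of nodes replaces \eqref{Duembgen} with an explicit geometric bound for all $k$. A second, greedy choice gives a single continued fraction with maximal relative errors $\rho^{k+o(k)}$, where $1/\rho\approx42.51$. This rate cannot be improved by rational functions of the same degrees, even if they are designed separately for each $k$ and are neither bounds nor nested. Section~\ref{Special} supplies the comparison functions needed for the last two statements.

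\section{First Steps}
\label{First}

\subsection{Rational interpolation of Mills' ratio}

Let $X=(\xi_1,\ldots,\xi_m)$ be a list of $m=|X|\ge0$ points in $[0,\infty)$, with repetitions allowed. We write $X+\xi$ for the list with $\xi$ appended. Define
\[
	\omega_X(t) \ := \ \prod_{j=1}^m(\xi_j-t) , \qquad
	\LL_X(f) \ := \ \frac{1}{\sqrt{2\pi}\,i}\int_{-1-i\infty}^{-1+i\infty}\frac{f(t)\,e^{t^2/2}}{\omega_X(t)}\,dt .
\]
For $x>0$ we have $R(x)=\int_0^\infty e^{-xu-u^2/2}\,du=\int_\R\phi(s)(x-is)^{-1}\,ds$. Hence $R(x)=\LL_\emptyset(1/(x-t))$ for $x\ge0$. Put $\tau_0(X):=1$ and
\[
	\tau_n(X) \ := \ (-1)^{n(n-1)/2}\det\bigl(\LL_X(t^{j+l})\bigr)_{j,l=0}^{n-1} .
\]
The following representation is a standard device in random matrix theory; see Fyodorov (2002).

\begin{Lemma}
\label{lem:tau}
For $n\ge1$ there is a constant $c_{n,m}>0$ such that
\begin{equation}
\label{matrix}
	\tau_n(X) \ = \ c_{n,m}\int_{(\C^n)^m}\exp\Bigl(-\sum_{j=1}^m\xi_j|y_j|^2-\frac{\tr(A^2)}{2}\Bigr)\,dy ,
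	\quad A:=\sum_{j=1}^m y_jy_j^* .
\end{equation}
In particular, $\tau_n(X)>0$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:tau}]
By continuity we may assume that all $\xi_j>0$ and move the line of integration to the imaginary axis. Heine's formula gives
\[
	\tau_n(X) \ = \ \frac{1}{n!}\int_{\R^n}\prod_{j<l}(s_j-s_l)^2\prod_{l=1}^n\frac{\phi(s_l)}{\omega_X(is_l)}\,ds .
\]
This is a positive multiple of $\Ex\prod_j\det(\xi_j-iM)^{-1}$, where $M$ is a Hermitian $n\times n$ matrix with density proportional to $e^{-\tr(M^2)/2}$. Now use $\det(\xi-iM)^{-1}=\pi^{-n}\int_{\C^n}e^{-\xi|y|^2+iy^*My}\,dy$ and $\Ex\,e^{i\tr(MA)}=e^{-\tr(A^2)/2}$.
\end{proof}

Consequently there is a unique monic polynomial $P_n^X$ of degree $n$ with $\LL_X(t^jP_n^X)=0$ for $0\le j<n$. It is real. For the empty list, $P_n^\emptyset(x)=i^{-n}\mathrm{He}_n(ix)$ comes from the Hermite polynomial $\mathrm{He}_n$ and has nonnegative coefficients. Let
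\[
	C_n^X(x) \ := \ (-1)^n\LL_X\Bigl(\frac{P_n^X(t)}{x-t}\Bigr) .
\]
By orthogonality, $C_n^X(x)=O(x^{-n-1})$ as $x\to\infty$. For $x\ge0$,
\begin{equation}
\label{Heine}
	P_n^{X+x}(x) \ = \ \frac{\tau_n(X)}{\tau_n(X+x)} , \qquad
	C_n^X(x) \ = \ \frac{\tau_{n+1}(X+x)}{\tau_n(X)} \ > \ 0 .
\end{equation}
The first identity is Heine's formula for orthogonal polynomials. For the second, compute $\tau_{n+1}(X+x)$ with the row basis $1,(t-x),\ldots,(t-x)t^{n-1}$ and the column basis $1,\ldots,t^{n-1},P_n^X$, and expand along the last column.

\paragraph{The interpolants.}
Suppose that $|X|\le2n-1$. The polynomial
\[
	Q_n^X(x) \ := \ \LL_X\Bigl(\frac{P_n^X(x)\omega_X(t)-P_n^X(t)\omega_X(x)}{x-t}\Bigr)
\]
satisfies
\begin{equation}
\label{remainder}
	P_n^XR-Q_n^X \ = \ (-1)^n\omega_XC_n^X .
\end{equation}
The right-hand side is $O(x^{n-2})$, so $Q_n^X$ is monic of degree $n-1$.

\paragraph{Adding and deleting a node.}
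For $n\ge1$ put
\[
	u_n^X \ := \ P_n^X/P_{n-1}^X , \qquad v_n^X \ := \ C_n^X/C_{n-1}^X ,
\]
and let $s_n(X)$ be the coefficient of $x^{n-1}$ in $P_n^X(x)$. The first two lines below are the classical transformations of Geronimus and Christoffel.

\begin{Lemma}
\label{lem:steps}
Let $n\ge1$ and $Y=X+\xi$ with $\xi\ge0$. Then all coefficients of $P_n^Y$ are positive, and
\begin{align}
\label{add}
	P_n^Y &= P_n^X+v_n^X(\xi)P_{n-1}^X , &
	C_n^Y(x) &= C_{n-1}^X(x)\,\frac{v_n^X(x)-v_n^X(\xi)}{\xi-x} , \\
\label{delete}
	C_{n-1}^X &= C_n^Y+u_n^Y(\xi)C_{n-1}^Y , &
	P_{n-1}^X(x) &= P_{n-1}^Y(x)\,\frac{u_n^Y(x)-u_n^Y(\xi)}{x-\xi} .
\end{align}
Moreover,
\begin{equation}
\label{slope}
	-(v_n^X)'(\xi) \ = \ \frac{v_n^Y(\xi)}{u_n^Y(\xi)+v_n^Y(\xi)} \ > \ 0 .
\end{equation}
Finally, if $\Ex$ refers to the probability density proportional to the integrand in \eqref{matrix}, then
\begin{equation}
\label{trace}
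	0 \ \le \ s_n(X) \ = \ \Ex\tr(A) \ \le \ n\sqrt{|X|} .
\end{equation}
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:steps}]
Note that $\LL_X(f)=\LL_Y((\xi-t)f)$. Hence $P_n^X+v_n^X(\xi)P_{n-1}^X$ is $\LL_Y$-orthogonal to $(\xi-t)t^j$ for $j\le n-2$. By the definition of $v_n^X$, it is also orthogonal to $1$. This proves the first formula in \eqref{add}, and the second follows by partial fractions. Positivity of the coefficients follows by induction on $|X|$.

The right-hand side of the second formula in \eqref{delete} is a monic polynomial of degree $n-1$ which is $\LL_X$-orthogonal to $t^j$ for $j\le n-2$. So it equals $P_{n-1}^X$, and inserting it into the definition of $C_{n-1}^X$ gives the first formula. Computing $C_n^Y(\xi)/C_{n-1}^X(\xi)$ from \eqref{add} and from \eqref{delete} yields \eqref{slope}.

Let $\langle\cdot\rangle$ denote the normalized integral over $t_1,\ldots,t_n$ in Heine's formula for $\tau_n(X)$. Then $P_n^X(x)=\langle\prod_l(x-t_l)\rangle$. Shifting all nodes by $\delta$ amounts to multiplying the weight by $e^{\delta t+\delta^2/2}$. Thus
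\[
	s_n(X) \ = \ -\Bigl\langle\sum_lt_l\Bigr\rangle \ = \ -\sum_j\frac{\partial}{\partial\xi_j}\log\tau_n(X) \ = \ \Ex\tr(A) .
\]
Integration by parts in the radial direction of \eqref{matrix} gives $\Ex\tr(A^2)+\sum_j\xi_j\Ex|y_j|^2=n|X|$. Since $(\tr A)^2\le n\tr(A^2)$, we obtain \eqref{trace}.
\end{proof}

\paragraph{Remark.}
If $X$ consists of $m$ zeros, $1\le m\le2n-1$, then \eqref{remainder} shows that $R-Q_n^X/P_n^X$ has the sign $(-1)^{n+m}$ on $(0,\infty)$. So these two-point Pad\'e approximants are bounds for every order of contact at zero. This answers the rational version of Avram's question; we do not treat his exponential modification.

\subsection{A variance inequality}

To compare the sizes of different errors we use three facts about log-concavity.
\begin{itemize}
\item Marginals of log-concave functions are log-concave (Pr\'ekopa 1973).
\item If $g$ is even and log-concave on $\R^d$, then $s\mapsto\int\exp(-e^s|w|^2)g(w)\,dw$ is log-concave on $\R$. This is the functional form of the (B)-theorem of Cordero-Erausquelin, Fradelizi and Maurey (2004).
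\item If $S$ has density $e^{-U}$ on $\R$ with $U''>0$, then $\Var f(S)\le\Ex\bigl(f'(S)^2/U''(S)\bigr)$ for smooth $f$ with $\Ex f(S)^2<\infty$ (Brascamp and Lieb 1976).
\end{itemize}

\begin{Lemma}
\label{lem:key}
If $0\in Y$ and $n\ge1$, then $v_n^Y(x)\le u_n^Y(x)$ for $x\ge0$, with strict inequality for $x>0$. Moreover, $(v_n^Y)'\ge-1/2$ on $[0,\infty)$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:key}]
The last claim follows from \eqref{slope} and the first claim for the lists $Y+\xi$. For the first claim write $Y=X+0$. The function $v_n^Y$ is strictly decreasing by \eqref{slope}, and $u_n^Y(x)\ge u_n^Y(0)$ by \eqref{delete}. So it suffices to treat $x=0$. By \eqref{slope}, we have to show that $-(v_n^X)'(0)\le1/2$.

Consider the probability density given by \eqref{matrix} for the list $Y$. Let $y_0$ be the vector belonging to the appended node, and put $T:=|y_0|^2$. By \eqref{add}, $s_n(X+\xi)=s_n(X)+v_n^X(\xi)$. Differentiating at $\xi=0$ and using \eqref{trace}, we get
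\begin{equation}
\label{cov}
	-(v_n^X)'(0) \ = \ \Cov(T,\tr A) \ = \ \Var(T)+\sum_{j=1}^{|X|}\Cov(T,|y_j|^2) .
\end{equation}

We show first that the terms of the last sum are negative. Each has the form $\partial_\xi\partial_\eta\log\tau_n(Z+\xi+\eta)$ for some list $Z$. Border the matrix $\bigl(\LL_Z(t^jt^l)\bigr)_{j,l=0}^{n-2}$ with a row for the function $(\xi-t)^{-1}$ and a column for $(\eta-t)^{-1}$. After a change of basis, the determinant is the Hankel determinant of order $n$ for $Z+\xi+\eta$. Bordering once more, with the $\xi$- and $\eta$-derivatives of these two functions, gives the Hankel determinant of order $n+1$ for $Z+\xi+\xi+\eta+\eta$. Sylvester's identity, together with the signs in the definition of $\tau_n$, yields
\[
	\partial_\xi\partial_\eta\log\tau_n(Z+\xi+\eta)
	\ = \ -\,\frac{\tau_{n+1}(Z+\xi+\xi+\eta+\eta)\,\tau_{n-1}(Z)}{\tau_n(Z+\xi+\eta)^2} \ < \ 0 .
\]

It remains to bound $\Var(T)$. With $B:=\sum_{j\ge1}y_jy_j^*$ we have $\tr(A^2)=T^2+2y_0^*By_0+\tr(B^2)$. By unitary invariance, the density of $T$ is proportional to
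\[
	t^{n-1}e^{-t^2/2}\kappa(t) , \qquad \kappa(t) \ := \ \int e^{-t|w|^2}g(w)\,dw .
\]
Here $w\in\C^{|X|}$ collects the first coordinates of $y_1,\ldots,y_{|X|}$, and $g$ is the corresponding marginal of $\exp\bigl(-\sum_{j\ge1}\xi_j|y_j|^2-\tr(B^2)/2\bigr)$. If $X$ is empty, then $\kappa=1$. Now $\tr(B^2)$ is the fourth power of the Schatten $4$-norm of the matrix $(y_1,\ldots,y_{|X|})$, and all $\xi_j\ge0$. Hence $g$ is even and log-concave, and $\log\kappa(e^s)$ is concave by the (B)-theorem. Therefore $S:=\log T$ has a density $e^{-U}$ with $U''(s)\ge2e^{2s}$, and
\[
	\Var(T) \ \le \ \Ex\bigl(e^{2S}/U''(S)\bigr) \ \le \ 1/2 .
\]
In view of \eqref{cov}, this completes the proof.
\end{proof}

\section{Continued Fractions and Nested Bounds}
\label{Fractions}

\subsection{Arbitrary nodes}

Let $x_1,x_2,\ldots$ be points in $[0,\infty]$, not necessarily distinct. Put $a_k(x):=(x-x_k)^2$ if $x_k<\infty$, and $a_k(x):=1$ if $x_k=\infty$. We start from
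\[
	h_0(x) \ := \ \sqrt{2/\pi}+x , \qquad g_1(x) \ := \ \frac{x}{h_0(x)-1/R(x)} .
\]

\paragraph{\sl Recipe.}
Given $g_k$, let $\ell_k$ be its tangent at $x_k$, or its asymptote if $x_k=\infty$. Then define $g_{k+1}$ by $g_k=\ell_k+a_k/g_{k+1}$, filling in removable singularities.

\medskip
Replacing $g_k$ with $\ell_k$ gives the approximation
\begin{equation}
\label{fraction}
	h_k(x) \ := \ h_0(x)-\cfrac{x}{\ell_1(x)+\cfrac{a_1(x)}{\ell_2(x)+\cdots+\cfrac{a_{k-1}(x)}{\ell_k(x)}}}
\end{equation}
of $1/R(x)$. Its error is $\Delta_k(x):=\phi(x)/h_k(x)-\Phi(-x)$.

\begin{Theorem}
\label{thm:nested}
For arbitrary nodes in $[0,\infty]$, the recipe is well defined, and all functions $\ell_k$ are positive on $(0,\infty)$. The function $h_k$ is positive on $[0,\infty)$ and is a ratio of polynomials of degrees $k+1$ and $k$. On $[0,\infty)$,
\[
	\Delta_0 \ \le \ \Delta_2 \ \le \ \cdots \ \le \ 0 \ \le \ \cdots \ \le \ \Delta_3 \ \le \ \Delta_1 ,
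\]
and $\Delta_k$ vanishes precisely at $0$ and at the finite nodes among $x_1,\ldots,x_k$. Moreover, for $k\ge1$,
\begin{equation}
\label{decrease}
	|\Delta_k(x)| \ < \ |\Delta_{k-1}(x)| \quad\text{whenever} \ \Delta_{k-1}(x)\ne0 .
\end{equation}
Finally, given any $x_1,\ldots,x_{k-1}$, there is a finite node $x_k$ with $|\Delta_k|\le(3-2\sqrt2)|\Delta_{k-1}|$ on $[0,\infty)$. If all nodes are chosen in this way, then for all $k\ge0$ and $x\ge0$,
\begin{equation}
\label{explicit}
	\frac{|\Delta_k(x)|}{\Phi(-x)} \ \le \ \frac{(3-2\sqrt2)^k}{\max\{5,1+x\}} .
\end{equation}
\end{Theorem}

The bound \eqref{explicit} is smaller than \eqref{Duembgen} for all $k\ge3$ and $x\ge0$. Note also that \eqref{decrease} is stronger than nestedness, because it compares upper bounds with lower bounds.

\paragraph{Illustration.}
If all nodes are infinite, then $h_k$ is Laplace's fraction with last denominator $\sqrt{c_k^*}+x$, one of D\"umbgen's rational schemes. The choice $x_1=0$ leads to
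\[
	\ell_1(x) \ = \ \frac{\pi}{\pi-2}+\frac{(4-\pi)\sqrt{\pi/2}}{(\pi-2)^2}\,x .
\]
In general, since $R'(x)=xR(x)-1$, the coefficients of $\ell_1,\ldots,\ell_k$ can be computed once and for all from the values of $R$ at zero and at the finite nodes.

\begin{proof}[\bf Proof of Theorem~\ref{thm:nested}]
Let $X_k$ consist of $0$ and of two copies of each finite $x_j$, $j\le k$. Put
\[
	p_k:=P_{k+1}^{X_k} , \quad q_k:=Q_{k+1}^{X_k} , \quad
	f_k:=p_kR-q_k , \quad \omega_k(x):=x\,a_1(x)\cdots a_k(x) .
\]
For the moment we define $\Delta_k:=-\phi f_k/p_k$. At the end we verify that $p_k/q_k$ is the fraction \eqref{fraction}. By \eqref{remainder},
\begin{equation}
\label{fk}
	f_k \ = \ (-1)^k\omega_kC_{k+1}^{X_k} .
\end{equation}
This gives the signs and the zeros of $\Delta_k$.

\smallskip\noindent{\sl One step.}
Fix $k\ge1$, and let $n:=k+1$, $X:=X_{k-1}$ and $\xi:=x_k$. Let $Y:=X+\xi$ if $\xi$ is finite, and $Y:=X$ otherwise. Write $u:=u_n^Y$, $v:=v_n^Y$ and $\zeta:=\sqrt{v/u}$, with $\zeta(\infty):=0$. Let $\Delta_{k-1}(x)\ne0$. If $\xi$ is finite, we apply \eqref{add} to pass from $Y$ to $X_k$, and \eqref{delete} to pass from $Y$ to $X$. This gives
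\[
	\frac{|\Delta_k(x)|}{|\Delta_{k-1}(x)|}
	\ = \ \frac{(v(x)-v(\xi))(u(\xi)-u(x))}{(u(x)+v(\xi))(v(x)+u(\xi))}
	\ = \ \frac{v(x)u(\xi)+v(\xi)u(x)-\Sigma}{u(x)u(\xi)+v(x)v(\xi)+\Sigma}
\]
with $\Sigma:=u(x)v(x)+u(\xi)v(\xi)$. Since $\Sigma\ge2\sqrt{u(x)v(x)u(\xi)v(\xi)}$,
\begin{equation}
\label{Pick}
	\frac{|\Delta_k(x)|}{|\Delta_{k-1}(x)|}
	\ \le \ \Bigl(\frac{\zeta(x)-\zeta(\xi)}{1+\zeta(x)\zeta(\xi)}\Bigr)^2 .
\end{equation}
If $\xi=\infty$, the left-hand side equals $v(x)/u(x)$, so \eqref{Pick} holds again. By Lemma~\ref{lem:key}, $0<\zeta(x)<1$ and $0\le\zeta(\xi)\le1$. This proves \eqref{decrease} and hence the nestedness. In particular, $q_k/p_k\ge q_0/p_0>0$.

\smallskip\noindent{\sl A good node.}
By \eqref{slope}, $\zeta(\xi)^2/(1+\zeta(\xi)^2)=-(v_n^X)'(\xi)$ for finite $\xi$. The right-hand side is continuous in $\xi$, and its infimum is zero because $v_n^X>0$. So there are two cases. In the first, some $\xi$ satisfies $\zeta(\xi)=\sqrt2-1=\tan(\pi/8)$. For this node, the right-hand side of \eqref{Pick} is at most $\tan^2(\pi/8)=3-2\sqrt2$, because $0\le\arctan\zeta(x)\le\pi/4$. In the second case, $\zeta(\xi)<\sqrt2-1$ for every choice of $\xi$. Then $\xi=0$ gives the same bound, because $0\le\zeta(x)\le\zeta(0)$ by the proof of Lemma~\ref{lem:key}.

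Now $q_0=1$ and $f_0(0)=0$ imply that $p_0=h_0$. Thus $|\Delta_0(x)|/\Phi(-x)=1-1/(R(x)h_0(x))$. By \eqref{Pollak}, we have $1/R(x)\ge x$, and also $1/R(x)\ge4h_0(x)/5$ by the Cauchy--Schwarz inequality. This yields \eqref{explicit} for $k=0$, and hence for all $k$.

\smallskip\noindent{\sl The continued fraction.}
For $k\ge0$ and $j=1,2$, consider the polynomial
\[
	D_{k,j} \ := \ q_{k+j}p_k-q_kp_{k+j} \ = \ p_{k+j}f_k-p_kf_{k+j}
	\ = \ p_kp_{k+j}(\Delta_{k+j}-\Delta_k)/\phi .
\]
By \eqref{fk}, it is divisible by $\omega_k$, and the quotient is $O(x^{j-1})$. By \eqref{decrease}, its sign is $(-1)^k$ wherever $\omega_k>0$. Thus $D_{k,1}=(-1)^kd_k\omega_k$ with a constant $d_k>0$, and $D_{k,2}=(-1)^kb_k\omega_k$ with an affine function $b_k$ which is positive on $(0,\infty)$. Cramer's rule gives
\[
	d_k\,(p_{k+2},q_{k+2}) \ = \ b_k\,(p_{k+1},q_{k+1})+d_{k+1}a_{k+1}\,(p_k,q_k) .
\]
Moreover, $(p_1,q_1)=q_1\,(p_0,q_0)-d_0x\,(1,0)$. Put $(p_{-1},q_{-1}):=(1,0)$, $f_{-1}:=R$ and $a_0(x):=-x$. After rescaling the pairs with $k\ge1$ by positive constants, we obtain
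\[
	(p_k,q_k) \ = \ \ell_k\,(p_{k-1},q_{k-1})+a_{k-1}\,(p_{k-2},q_{k-2}) \quad\text{for} \ k\ge1 ,
\]
with affine functions $\ell_k$ which are positive on $(0,\infty)$. This is the recursion for the convergents \eqref{fraction}.

It remains to identify these $\ell_k$ with those of the recipe. The functions $g_k:=-a_{k-1}f_{k-2}/f_{k-1}$ start with the given $g_1$ and satisfy $g_k-\ell_k=-f_k/f_{k-1}=a_k/g_{k+1}$. By \eqref{fk}, this difference has a double zero at $x_k$ if $x_k$ is finite, and it tends to zero at infinity otherwise. So $\ell_k$ is the required tangent or asymptote.
\end{proof}

\paragraph{Remark.}
Fractions with affine denominators and quadratic numerators are the usual companions of multipoint rational interpolation; see Ismail and Masson (1995). What is special here is the positivity of the $\ell_k$ for all nodes.

\subsection{Greedy nodes}

The relative error of $\phi/h_k$ is continuous and vanishes at $0$ and $\infty$. Let
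\[
	\eps_k \ := \ \max_{x\ge0}\,\frac{|\Delta_k(x)|}{\Phi(-x)} .
\]
It is natural to place the next node where this maximum is attained, much as in the AAA algorithm of Nakatsukasa, S\`ete and Trefethen (2018). A rough maximizer will do. We call the nodes {\sl greedy} with parameter $\lambda\in(0,1]$ if they are finite and
\[
	|\Delta_k(x_{k+1})|/\Phi(-x_{k+1}) \ \ge \ \lambda\,\eps_k \quad\text{for all} \ k\ge0 .
\]

\paragraph{A special constant $\rho$.}
Let $K(m)$ and $E(m)$ be the complete elliptic integrals $\int_0^{\pi/2}(1-m\sin^2s)^{\mp1/2}\,ds$. The function $4(1-2m)(2E(m)/K(m)-1)$ decreases strictly from $4$ to $0$ on $[0,1/2]$. So there is a unique $m_*\in(0,1/2)$ with
\begin{equation}
\label{modulus}
	4(1-2m_*)\bigl(2E(m_*)-K(m_*)\bigr) \ = \ K(m_*) .
\end{equation}
We define
\[
	\beta \ := \ \pi K(1-m_*)/K(m_*) , \qquad \rho \ := \ e^{-\beta} .
\]
Numerically, $m_*\approx0.31383$ and $1/\rho\approx42.51$.

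\begin{Theorem}
\label{thm:greedy}
For every $\lambda\in(0,1]$ there is a constant $C$ such that all greedy nodes with parameter $\lambda$ satisfy
\[
	\eps_k \ \le \ \rho^k\exp\bigl(C\sqrt{k\log k}\bigr) \quad\text{for all} \ k\ge2 .
\]
On the other hand, there is a constant $c>0$ such that for every $k\ge0$ and every real rational function $h$ with numerator and denominator of degree at most $k+1$,
\[
	\sup_{x\ge0}\,\frac{|\phi(x)/h(x)-\Phi(-x)|}{\Phi(-x)} \ \ge \ c\,\rho^k .
\]
\end{Theorem}

Thus the alternating, nested convergents of one continued fraction attain the best exponential rate available to rational functions. We have not computed $c$ and $C$, and we do not claim \eqref{explicit} for greedy nodes. The optimality refers to the maximal relative error: for fixed $k$ and very large $x$, nodes at infinity are preferable.

The proof compares the greedy fraction with the functions in the next lemma, which is proved in Section~\ref{Special}. The idea of bounding a product of errors by a determinant appears in Parfenov (1986) and, for greedy linear methods, in DeVore, Petrova and Wojtaszczyk (2013).

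\begin{Lemma}
\label{lem:comparison}
There are constants $c_1,C_1>0$ such that for all large $n$, some real rational function $r_n$ with numerator of degree $n-1$, denominator of degree $n$ and no pole in $[0,\infty)$ has the following properties.

{\rm(i)} $(1+x)^2|r_n'(x)-R'(x)|\le C_1n^{5/2}\rho^n$ for $x\ge0$.

{\rm(ii)} There are points $0=t_0<t_1<\cdots<t_{2n}=\infty$ such that $(-1)^n(r_n/R-1)$ vanishes at $t_j$ for even $j$ and is at least $c_1\rho^n$ at $t_j$ for odd $j$.
\end{Lemma}

\begin{proof}[\bf Proof of Theorem~\ref{thm:greedy}]
{\sl The lower bound.}
The classes of competitors increase with $k$, so we may assume that $n:=k+1$ is large. Suppose that $r:=1/h$ satisfies $|r/R-1|\le\delta$ with $0<5\delta<c_1\rho^n$. Then $r$ has no pole in $[0,\infty)$ and is of exact order $1/x$ at infinity, so its numerator has degree at most $n-1$. The function $\tilde r:=(1+3(-1)^n\delta)\,r$ satisfies $\delta\le(-1)^n(\tilde r/R-1)\le5\delta$. By (ii), $\tilde r-r_n$ changes sign at least $2n$ times. This is impossible, because its numerator has degree at most $2n-1$.

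\smallskip\noindent{\sl A determinant.}
Greedy nodes are positive and distinct. Let
\[
	\Lambda(x,\xi) \ := \ \frac{R(x)-R(\xi)}{(1+x)^{-1}-(1+\xi)^{-1}}
	\ = \ \LL_\emptyset\Bigl(\frac{1+x}{x-t}\cdot\frac{1+\xi}{\xi-t}\Bigr) ,
\]
extended by continuity to $\xi=x$ and $\xi=\infty$. This kernel is bounded, since $(1+x)^2R'(x)$ is. Let $D_k$ be the absolute value of its determinant with rows $0,x_1,\ldots,x_k$ and columns $\infty,x_1,\ldots,x_k$.

Replacing $R$ with $r_n$ produces a kernel of rank at most $n$. By (i) and the mean value theorem, it differs from $\Lambda$ by at most $C_1n^{5/2}\rho^n$. So for large $n\le k$, the $(n+1)$-th singular value of our matrix is at most $(k+1)C_1n^{5/2}\rho^n$. The boundedly many remaining singular values are $O(k)$. Hence
\begin{equation}
\label{det.upper}
	D_k \ \le \ k^{O(k)}\rho^{k(k+1)/2} \quad\text{for} \ k\ge2 ,
\end{equation}
uniformly in the nodes.

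\smallskip\noindent{\sl Consecutive determinants.}
Bringing the row functions to a common denominator, and likewise the column functions, produces two Vandermonde determinants:
\[
	D_k \ = \ \tau_{k+1}(X_k)\prod_{j\le k}x_j(1+x_j)^2\prod_{j<l\le k}(x_j-x_l)^2 .
\]
Let $n:=k+1$, $X:=X_k$ and $\xi:=x_{k+1}$, and omit the superscript $X$. By \eqref{Heine} and \eqref{add},
\begin{align*}
	\frac{D_{k+1}}{D_k} \
	&= \ (1+\xi)^2\,\omega_k(\xi)\,\frac{C_n^{X+\xi}(\xi)}{P_n^{X+\xi}(\xi)} \\
	&= \ (1+\xi)^2\,\frac{|\Delta_k(\xi)|}{\phi(\xi)}\cdot\frac{-v_n'(\xi)}{v_n(\xi)}\cdot\frac{1}{1+v_n(\xi)/u_n(\xi)} .
\end{align*}
The last factor is at least $1/2$ by Lemma~\ref{lem:key}. For the factor before it, we use the three-term recursion $P_{n+1}=(x+b)P_n+aP_{n-1}$ of orthogonal polynomials, in which $b=s_{n+1}(X)-s_n(X)$. It implies that $a/v_n(x)=x+b+v_{n+1}(x)$. By \eqref{add} and \eqref{trace},
\[
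	b+v_{n+1}(\xi) \ = \ s_{n+1}(X+\xi)-s_n(X) \ \le \ 2(n+1)^{3/2} .
\]
Since $v_n'<0$ and $v_{n+1}'\ge-1/2$, it follows that
\[
	\frac{-v_n'(\xi)}{v_n(\xi)} \ = \ \frac{1+v_{n+1}'(\xi)}{\xi+b+v_{n+1}(\xi)}
	\ \ge \ \frac{1}{4(n+1)^{3/2}(1+\xi)} .
\]
Finally, $1+\xi\ge h_0(\xi)\ge1/R(\xi)$. The greedy choice of $\xi$ therefore gives
\begin{equation}
\label{det.lower}
	\frac{D_{k+1}}{D_k} \ \ge \ \frac{\lambda\,\eps_k}{8(k+2)^{3/2}} .
\end{equation}

\smallskip\noindent{\sl Conclusion.}
The numbers $e_j:=\log(\eps_j/(c\rho^j))$ are nonnegative by the lower bound. Since $D_0=R(0)$, \eqref{det.upper} and \eqref{det.lower} imply that $e_0+\cdots+e_k=O(k\log k)$. By \eqref{decrease}, the $\eps_j$ decrease, so $e_k\le e_{k-j}+j\beta$. Averaging over $0\le j<\lfloor\sqrt{k\log k}\rfloor$ yields $e_k=O(\sqrt{k\log k})$.
\end{proof}

\section{Special Nodes for a Fixed Degree}
\label{Special}

It remains to prove Lemma~\ref{lem:comparison}. We follow the approach of Gonchar and Rakhmanov (1987) and Aptekarev (2002) to rational approximation of $e^{-x}$ on $[0,\infty)$, where the equation $K=2E$ takes the place of \eqref{modulus}.

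\subsection{A phase function}

Write $K:=K(m_*)$, and define $\theta\in(0,\pi/2)$ by $\cos\theta=1-2m_*$. Let
\[
	\alpha:=\frac{4\pi^2\cos\theta}{3K^2} , \qquad z_*:=-e^{-i\theta} , \qquad
	w(t)^2:=t(t^2+2t\cos\theta+1) .
\]
With $w>0$ on $(0,\infty)$, put
\[
	\vartheta \ := \ \frac{\pi}{2K}\int_0^z\frac{dt}{w(t)} , \qquad
	\Theta \ := \ \vartheta+\frac{\pi z^2}{2K}\int_z^\infty\frac{dt}{t^2w(t)} \qquad\text{for} \ z>0 .
\]
The substitution $t=\tan^2(s/2)$ shows that $\vartheta=\pi/2$ at $z=1$ and $\vartheta=\pi$ at $z=\infty$. At the two ends, $\vartheta$ and $\pi-\vartheta$ are odd conformal functions of $z^{1/2}$ and $z^{-1/2}$, respectively. Hence $\cos\vartheta$ maps a neighborhood of $[0,\infty]$ in the Riemann sphere conformally onto a neighborhood of $[-1,1]$. For small $\delta$, let $\NN_\delta$ be the neighborhood given by $|\im\vartheta|<\delta$. Off $[0,\infty]$ we always take $\im\vartheta>0$. Subscripts $+$ and $-$ denote boundary values from the left and from the right of an oriented arc.

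\begin{Lemma}
\label{lem:phase}
The difference $\Theta-\vartheta$ extends to an odd, $2\pi$-periodic, real analytic function of $\vartheta\in\R$, and $d\Theta/d\vartheta>0$. There is an analytic arc $\gamma$ from $\bar z_*$ to $z_*$, meeting $\R$ only in one negative point, and a zero-free holomorphic function $\Psi$ on $\C\setminus(\gamma\cup[0,\infty))$ with the following properties.

{\rm(a)} $\Psi=-\rho^{-1}\exp(\alpha z^2+2i\Theta)$ near $[0,\infty]$.

{\rm(b)} $\Psi_+\Psi_-=1$ on $\gamma$, and $|\Psi|>1$ on both sides of $\gamma$ near its interior points. At either endpoint, $\Psi=\exp(-\frac43\chi^{3/2})$ for a conformal coordinate $\chi$ which vanishes there and maps $\gamma$ into $(-\infty,0]$.

{\rm(c)} The arc $\gamma$ is part of a simple contour $\Gamma$ from $-i\infty$ to $i\infty$ with no further real point and with $|\Psi|<1$ on $\Gamma\setminus\gamma$. This contour leaves $\gamma$ along $\{\chi>0\}$ and eventually follows the imaginary axis.
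\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:phase}]
In the closed upper half-plane let
\[
	U(z):=\frac{\pi i}{K}\int_{z_*}^z\frac{dt}{w(t)} , \qquad
	V(z):=-\frac{\pi i}{K}\int_{z_*}^z\frac{dt}{t^2w(t)} , \qquad
	\psi:=U+z^2V .
\]
These functions are determined up to a common sign. We have $\psi'=2zV$, and $\psi$ is continuous at $0$.

\smallskip\noindent{\sl Values on the real axis.}
For $0<s<\pi$ let $M_j(s):=\int_0^s\cos(j\varphi)(2\cos\varphi-2\cos s)^{-1/2}\,d\varphi$. With $m=\sin^2(s/2)$,
\[
	M_0=K(m) , \qquad M_1=2E(m)-K(m) , \qquad 3M_2=4M_1\cos s-M_0 .
\]
The first two identities follow by substituting $\sin(\varphi/2)=\sqrt m\sin\varphi'$. The third follows by integrating the derivative of $\sin\varphi\,(2\cos\varphi-2\cos s)^{1/2}$. Thus \eqref{modulus} says that $M_2(\theta)=0$.

Integrating along the unit circle from $z_*$ to $-1$, we find $U(-1)=\pm\pi i$ and $\im V(-1)=0$. Since $w$ is imaginary on $(-\infty,0)$, it follows that $\im U=\pm\pi$ and $V$ is real there. Next we integrate along the circle from $z_*$ to $1$, with $w(1)>0$. Writing $K':=K(1-m_*)$ and $E':=E(1-m_*)$, we find $U(1)=\beta$ and
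\[
	\re V(1) \ = \ -\frac{\pi}{K}M_2(\pi-\theta)
	\ = \ \frac{\pi}{3K}\bigl(4(2E'-K')\cos\theta+K'\bigr) \ = \ \alpha .
\]
The last step uses \eqref{modulus} and Legendre's relation $E(m_*)K'+E'K-KK'=\pi/2$. Now $\re U$ and $\re V$ are constant on $(0,\infty)$, and $V(\infty)$ is real. Hence for $z>0$,
\begin{equation}
\label{psi}
	V(z)=\alpha+\frac{\pi i}{K}\int_z^\infty\frac{dt}{t^2w(t)} , \qquad
	\psi(z)=\alpha z^2+\beta+i(2\Theta-\pi) .
\end{equation}

Near $0$, the integral in \eqref{psi} is a real constant plus $z^{-3/2}$ times a real power series. The constant vanishes because $V$ is real for $z<0$. So $\Theta-\vartheta$ is an odd analytic function of $z^{1/2}$ at $0$. It is clearly one of $z^{-1/2}$ at $\infty$. Moreover, $d\Theta/d\vartheta=2zw(z)\int_z^\infty dt/(t^2w(t))$ is positive, with limits $4/3$ and $4/5$ at the two ends. This proves the claims about $\Theta$.

\smallskip\noindent{\sl The set $\mathcal Z:=\{\re\psi=0\}$.}
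By \eqref{psi}, $\mathcal Z$ does not meet $[0,\infty)$. Continue the branch \eqref{psi} around $0$ and along the negative axis. Then $\re U(-s)$ is strictly monotone in $s>0$, starts at $\beta$ and vanishes at $s=1$. Since $(\re U,V)$ tends to $\pm(\beta,\alpha)$ as $s\to\infty$, the sign must be negative. The function $F(s):=s^{-2}\re\psi(-s)$ therefore satisfies
\[
	F(0+)=\infty , \qquad F(\infty)=-\alpha , \qquad F'(s)=-2s^{-3}\re U(-s) .
\]
So $F$ decreases on $(0,1)$ and increases afterwards. It has exactly one zero $s_0$, and this zero is simple. Thus exactly one arc of $\mathcal Z$ ends on $\R$, and it does so at a right angle.

Near infinity, $\pm\psi=\alpha z^2+O(1)$ is a convergent Laurent series in $z^{-1/2}$. So $\mathcal Z$ has exactly two unbounded ends, with directions $\pi/4$ and $3\pi/4$. Near $z_*$, $\psi$ is $(z-z_*)^{3/2}$ times a nonvanishing holomorphic function, so three arcs meet there. At any other non-real point of $\mathcal Z$, a positive even number of arcs meet, and more than two only at the finitely many zeros of $V$ on $\mathcal Z$. Since $|\re\psi|$ is subharmonic, $\mathcal Z$ contains no closed curve. Hence $\mathcal Z$ is a finite forest with exactly three ends. It must consist of three arcs issuing from $z_*$, one to $-s_0$ and two to infinity.

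Let $\gamma$ be the first arc together with its mirror image. In the upper half-plane cut along $\gamma$, take the branch \eqref{psi}. Its behavior at infinity shows that $\re\ps$\relax$i$ is negative in the region between the two unbounded arcs and positive in the other two regions, which are the ones adjacent to $\gamma$. The function $\Psi:=e^\psi$ is real on the negative axis and extends by reflection. Now (a) follows from \eqref{psi}, and (b) follows from $\psi_+=-\psi_-$ and the form of $\psi$ at $z_*$. For (c), continue $\gamma$ through the region $\{\re\psi<0\}$ and its mirror image.
\end{proof}

\subsection{The approximation error}

Let $y(z):=(z^2+2z\cos\theta+1)^{1/2}$ be holomorphic off $\gamma$ with $y(z)/z\to1$ at infinity, and put
\[
	H(z) \ := \ \frac{\sin\theta}{z+\cos\theta+y(z)} .
\]
Define $0=z_0<z_1<\cdots<z_n=\infty$ by $\Theta=j\pi/n$ at $z_j$. Let $X$ consist of $0$ and of two copies of each point $\sqrt{2\alpha n}\,z_j$, $0<j<n$. We take $r_n:=Q_n^X/P_n^X$.

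\begin{proof}[\bf Proof of Lemma~\ref{lem:comparison}]
Fix a small $\delta>0$. We show that for $x=\sqrt{2\alpha n}\,z$,
\begin{equation}
\label{asymptotics}
	r_n(x)-R(x) \ = \ 4\sqrt{2\pi}\,(-\rho)^nH(z)\sin^2(n\Theta)\,\bigl(1+O(1/n)\bigr) ,
\end{equation}
uniformly for finite $z\in\NN_\delta$ within distance $\delta(1+|z|)$ of $[0,\infty)$.

\smallskip\noindent{\sl A model for the error.}
Since $d\Theta/d\vartheta>0$ on $\R$, there is a constant $c_0>0$ with $\im\Theta\ge c_0\im\vartheta$ in $\NN_{3\delta}$. So the function $2\log(1-e^{2in\Theta})/y$ is holomorphic and exponentially small in $n$ on the ring $\{\delta<\im\vartheta<3\delta\}$. By Cauchy's formula it equals $A_n-B_n$, where $A_n$ is holomorphic outside $\overline{\NN_\delta}$, and $B_n$ is holomorphic in $\NN_{3\delta}$ with $B_n(\infty)=0$. Moreover, $yA_n$ is exponentially small outside $\NN_{2\delta}$, and $yB_n$ is exponentially small inside. By Lemma~\ref{lem:phase}(a), the two expressions
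\[
	\mathcal E \ := \ \begin{cases}
		-4(-\rho)^n\sin^2(n\Theta)\,e^{yB_n} & \text{in} \ \NN_{3\delta} , \\
		e^{n\alpha z^2}\Psi^{-n}e^{yA_n} & \text{outside} \ \overline{\NN_\delta}\cup\gamma
	\end{cases}
\]
agree on the ring. The function $\mathcal E$ has the same finite zeros as $\omega(z):=z\prod_{0<j<n}(z-z_j)^2$, and a simple zero at infinity. So $\omega/\mathcal E$ is zero-free off $\gamma$, with a pole of order $2n$ at infinity. It therefore has a holomorphic square root $G$. Put
\[
	\mu \ := \ e^{n\alpha z^2}/\omega , \qquad W \ := \ G^2\mu .
\]
Near $\gamma$ we have $W=\Psi^ne^{-yA_n}$. Thus $(G_+G_-\mu)^2=W_+W_-=1$ on $\gamma$. Since $W\to1$ at $z_*$, it follows that $G_+G_-\mu=1$. On $\Gamma\setminus\gamma$ we have $|W|=O((1+|z|)|\Psi|^n)$, because $\im\vartheta$ is of order $|z|^{-1/2}$ on $\Gamma\cap\NN_{2\delta}$.

\smallskip\noindent{\sl A Riemann--Hilbert problem.}
We use the steepest descent method of Deift et al.\ (1999). Let
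\[
	L(f):=\begin{pmatrix}1&0\\f&1\end{pmatrix} , \qquad
	J:=\begin{pmatrix}0&1\\-1&0\end{pmatrix} , \qquad
	\sigma:=\begin{pmatrix}1&0\\0&-1\end{pmatrix} .
\]
Choose arcs $\gamma^\pm$ from $\bar z_*$ to $z_*$ on the two sides of $\gamma$. They lie close to $\gamma$ in $\{|\Psi|>1\}$ and follow $\{|\arg\chi|=2\pi/3\}$ near the endpoints. We seek a bounded matrix function $S$, holomorphic off $\Gamma\cup\gamma^+\cup\gamma^-$, with $S(\infty)=I$ and
\[
	S_-^{-1}S_+ \ = \ J \ \text{on} \ \gamma , \qquad
	L(1/W) \ \text{on} \ \gamma^\pm , \qquad
	L(W)^\top \ \text{on} \ \Gamma\setminus\gamma .
\]
Let $\nu:=((z-z_*)/(z-\bar z_*))^{1/4}$, cut along $\gamma$, with $\nu(\infty)=1$. The matrix
\[
	N \ := \ \frac12\begin{pmatrix}\nu+\nu^{-1}&-i(\nu-\nu^{-1})\\ i(\nu-\nu^{-1})&\nu+\nu^{-1}\end{pmatrix}
\]
has jump $J$ on $\gamma$, and $N_{12}/N_{11}=-H$.

At the endpoints we use the standard Airy matrix $\mathcal A(\chi)$ from the same paper. It has determinant $1$, is bounded near $0$, and is holomorphic off the rays $\arg\chi=0$, $\pm2\pi/3$ and $\pi$, which are oriented from left to right. Its jumps there are $L(1)^\top$, $L(1)$ and $J$, respectively. As $\chi\to\infty$,
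\[
	\mathcal A(\chi)=M(\chi)\bigl(I+O(\chi^{-3/2})\bigr)e^{-\frac23\chi^{3/2}\sigma} , \qquad
	M(\chi):=\frac{\chi^{-\sigma/4}}{\sqrt2}\begin{pmatrix}1&i\\i&1\end{pmatrix} .
\]
In a small fixed disc around $z_*$ let
\[
	S_0 \ := \ N\,M(n^{2/3}\chi)^{-1}\mathcal A(n^{2/3}\chi)\,W^{-\sigma/2} ,
	\qquad W^{1/2}:=e^{-\frac23n\chi^{3/2}-yA_n/2} .
\]
The factor $NM^{-1}$ has no jump and is $O(|z-z_*|^{-1/2})$, so it is holomorphic. Hence $S_0$ has the required jumps in the disc, and $S_0N^{-1}=I+O(1/n)$ on its boundary. Around $\bar z_*$ the orientations are reversed, and we use $\sigma\mathcal A\sigma$ and $\sigma M\sigma$ instead. Outside the two discs let $S_0:=N$.

The problem for $SS_0^{-1}$ has a contour which does not depend on $n$. Its jumps are $I+O(1/n)$ on the two circles. By Lemma~\ref{lem:phase}, they are $I+O(e^{-c'n(1+|z|^2)})$ on the remaining parts of $\gamma^\pm$ and $\Gamma\setminus\gamma$, for some $c'>0$. By the small-norm theorem (Deift et al.\ 1999), such a problem is solvable for large $n$. The solution differs from $I$ by $O(1/(nd))$ at distance $d$ from the contour. So for $z$ as in \eqref{asymptotics}, $SN^{-1}=I+O(1/(n(1+|z|)))$. For these $z$, $N_{11}$ is bounded away from zero, and $|H|$ is of exact order $1/(1+|z|)$. Consequently,
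\begin{equation}
\label{ratio}
	S_{12}/S_{11} \ = \ -H\,\bigl(1+O(1/n)\bigr) .
\end{equation}

\smallskip\noindent{\sl Back to the interpolant.}
Let $T:=S\,L(\pm1/W)$ between $\gamma$ and $\gamma^\pm$, and $T:=S$ elsewhere. Then $T$ has no jump on $\gamma^\pm$. On $\gamma$ its jump is
\[
	L(1/W_-)\,J\,L(1/W_+) \ = \ \begin{pmatrix}1/W_+&1\\0&1/W_-\end{pmatrix}
	\ = \ G_-^{\sigma}L(\mu)^\top G_+^{-\sigma} .
\]
So $TG^\sigma$ has the jump $L(\mu)^\top$ on all of $\Gamma$. Its entry $p:=T_{11}G$ is entire, and hence a polynomial of degree $n$. The entry $f:=T_{12}/G$ has the additive jump $p\mu$ and vanishes at infinity, so
\[
	f(z) \ = \ \frac{1}{2\pi i}\int_\Gamma\frac{p(t)\mu(t)}{t-z}\,dt .
\]
Since $f(z)=O(z^{-n-1})$ as $z\to+\infty$, the polynomial $p$ is orthogonal to all lower powers with respect to $\mu$. In the definition of $\LL_X$ we may deform the line of integration into $\sqrt{2\alpha n}\,\Gamma$. By Lemma~\ref{lem:tau}, $p(z)$ is therefore a multiple of $P_n^X(x)$, and \eqref{remainder} becomes
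\[
	r_n(x)-R(x) \ = \ \sqrt{2\pi}\,\omega f/p \ = \ \sqrt{2\pi}\,\mathcal E\,S_{12}/S_{11} .
\]
Together with \eqref{ratio}, this proves \eqref{asymptotics}.

For (ii), let $t_j$ be the value of $x$ at which $n\Theta=j\pi/2$. By \eqref{Pollak}, $H(z)/R(x)$ is at least a positive constant times $(1+x)/(1+z)\ge1$. Also $r_n/R\to1$ at infinity, because $P_n^X$ and $Q_n^X$ are monic. So (ii) follows from \eqref{asymptotics}.

For (i), consider the disc of radius $(1+z)/n^2$ around a point $z\ge0$. On this disc $\cos\vartheta$ is within $O(n^{-2})$ of $[-1,1]$, so $\im\vartheta=O(1/n)$ and $\sin(n\Theta)=O(1)$. Thus the right-hand side of \eqref{asymptotics} is $O(\rho^n/(1+z))$ there. By Cauchy's estimate, its derivative with respect to $z$ at the center is $O(n^2\rho^n/(1+z)^2)$. Since $x=\sqrt{2\alpha n}\,z$, this gives (i).
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
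\item Al Azah, M. and Chandler-Wilde, S.N. (2021). Computation of the complex error function using modified trapezoidal rules. {\sl SIAM J. Numer. Anal.} {\bf 59}; arXiv:2010.05659.
\item Aptekarev, A.I. (2002). Sharp constants for rational approximations of analytic functions. {\sl Sb. Math.} {\bf 193}, 1--72.
\item Avram, F. (2013). On D\"umbgen's exponentially modified Laplace continued fraction for Mill's ratio. arXiv:1306.2989.
\item Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. {\sl J. Funct. Anal.} {\bf 22}, 366--389.
\item Cordero-Erausquelin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. {\sl J. Funct. Anal.} {\bf 214}, 410--427.
\item Deift, P., Kriecherbauer, T., McLaughlin, K.T-R., Venakides, S. and Zhou, X. (1999). Strong asymptotics of orthogonal polynomials with respect to exponential weights. {\sl Comm. Pure Appl. Math.} {\bf 52}, 1491--1552.
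\item DeVore, R., Petrova, G. and Wojtaszczyk, P. (2013). Greedy algorithms for reduced bases in Banach spaces. {\sl Constr. Approx.} {\bf 37}, 455--466.
\item D\"umbgen, L. (2010, revised 2026). Bounding standard Gaussian tail probabilities. arXiv:1012.2063.
\item Fyodorov, Y.V. (2002). Negative moments of characteristic polynomials of random matrices. {\sl Nuclear Phys. B} {\bf 621}, 643--674.
\item Gasull, A. and Utzet, F. (2014). Approximating Mills ratio. {\sl J. Math. Anal. Appl.} {\bf 420}; arXiv:1307.3433.
\item Gonchar, A.A. and Rakhmanov, E.A. (1987). Equilibrium distributions and degree of rational approximation of analytic functions. {\sl Mat. Sb.} {\bf 134}, 306--352.
\item Ismail, M.E.H. and Masson, D.R. (1995). Generalized orthogonality and continued fractions. {\sl J. Approx. Theory} {\bf 83}, 1--40.
\item Nakatsukasa, Y., S\`ete, O. and Trefethen, L.N. (2018). The AAA algorithm for rational approximation. {\sl SIAM J. Sci. Comput.} {\bf 40}, A1494--A1522.
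\item Parfenov, O.G. (1986). Estimates of the singular numbers of the Carleson embedding operator. {\sl Mat. Sb.} {\bf 131}, 501--518.
\item Pollak, H.O. (1956). A remark on ``Elementary inequalities for Mills' ratio'' by Y.~Komatu. {\sl Rep. Statist. Appl. Res. Un. Japan. Sci. Engrs.} {\bf 4}, 110.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\sl Acta Sci. Math. (Szeged)} {\bf 34}, 335--343.
\item Segura, J. (2021). Uniform (very) sharp bounds for ratios of parabolic cylinder functions. {\sl Stud. Appl. Math.} {\bf 147}; arXiv:2010.11118.
\item Shenton, L.R. (1954). Inequalities for the normal integral including a new continued fraction. {\sl Biometrika} {\bf 41}, 177--189.
\end{list}}

\end{document}
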